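\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\title{The number of error moments needed for admissible minimax
estimation of regression coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
We show that no estimator of regression coefficients is both minimax and
admissible for all spherically symmetric errors with finite variance and
unknown scale. Such an estimator exists once the errors are assumed to
have more than a critical number $q_*\in(2,4)$ of moments. The excess
$q_*-2$ is exponentially small in the smaller of the number of regressors
and the residual degrees of freedom. We find the exact exponential rate,
and show that it is attained by the generalized Bayes estimators with
non-monotone shrinkage functions of Maruyama and Strawderman (2009).
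\end{abstract}

\section{Introduction}
This paper asks whether one estimator of regression coefficients can be
minimax and admissible whatever the spherically symmetric distribution of
the errors. Let $Y=A\beta+\epsilon$, where $A$ is a known $N\times p$
matrix of rank $p$ and $\epsilon$ has density
$\sigma^{-N}f(\|\epsilon\|^2/\sigma^2)$ with finite variance. Both $\beta$
and $\sigma$ are unknown, and an estimate $\tilde\beta$ incurs the loss
$\|A\tilde\beta-A\beta\|^2/\sigma^2$.

We work in canonical form. Put $n=N-p$, $\theta=(A'A)^{1/2}\beta$ and
$X=(A'A)^{-1/2}A'Y$, and let $Z\in\mathbb R^n$ give the residual vector in
orthonormal coordinates. Then $(X,Z)$ has density
\[
\sigma^{-N}f(\{\|x-\theta\|^2+\|z\|^2\}/\sigma^2)
\]
and the loss is $\|\delta-\theta\|^2/\sigma^2$. An estimator $\delta$ is
any measurable function of $(X,Z)$. It is minimax under $f$ exactly when
its risk nowhere exceeds the constant risk of $X$. Admissibility always
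means admissibility among all estimators. We write $S=\|Z\|^2$ and
$W=\|X\|^2/S$, and take $p\ge3$ and $n\ge1$.

Cellier, Fourdrinier and Robert (1989) found that a shrinkage estimator
can be minimax for every $f$. Maruyama (2003) found that it can also be
generalized Bayes for every $f$, subject to a moment condition; see also
Maruyama and Strawderman (2005) and Fourdrinier and Strawderman (2010).
Our starting point is Maruyama and Strawderman (2009), who obtained both
properties for certain estimators with non-monotone shrinkage functions.
On admissibility, Maruyama and Strawderman (2020) showed that some of
these estimators are admissible among equivariant estimators when $f$ is
smooth and has light enough tails. In the Student $t$ case they need more
than four degrees of freedom. Maruyama and Strawderman (2021, 2023) proved
admissibility among all estimators for normal errors.

These results suggest that admissibility might be as robust as minimaxity.
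To make the question precise, let $\mathcal F_q$ be the class of $f$ with
$E\|\epsilon\|^q<\infty$, and define
\[
q_*(p,n)=\inf\left\{q\ge2:\
\begin{array}{l}\text{some one estimator is minimax and}\\
\text{admissible under every }f\in\mathcal F_q\end{array}\right\}.
\]
We prove that $2<q_*<4$. In particular no estimator, equivariant or not,
serves for the entire finite variance class. We also prove that
$\log(q_*-2)\sim-I$ as $M\to\infty$, where throughout
\begin{equation}\label{rate}
M=\min(p,n),\qquad
I=\frac N2\log\left(1+\frac pN\right)-\frac p2\log2 .
\end{equation}
Moment conditions are known to matter for the admissibility of one
particular rule, the best equivariant estimator of location (Stein (1959),
Perng (1970)). The obstruction found here applies to every estimator that
is minimax under normality.

Section 2 proves that the non-monotone estimators remain minimax for
priors exponentially close to being non-integrable at the origin. Section
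3 proves that every normal theory minimax estimator is inadmissible under
Student $t$ errors with degrees of freedom close to two. Section 4
verifies the admissibility of the estimators of Section 2 and combines the
results.

\section{Minimaxity}
In this section we fix $0<\gamma<1$ and consider the prior
$\|\theta\|^{2\gamma-p}\eta^{\gamma-1}d\theta\,d\eta$, where
$\eta=\sigma^{-2}$. It is the case $(a,b,e)=(-1-\gamma,\gamma-1,-1)$ of
Maruyama and Strawderman (2009). As shown in their Sections 3 and 4, for
every $f\in\mathcal F_{2+2\gamma}$ the generalized Bayes estimator is
$\delta_\gamma=\{1-\phi(W)/W\}X$ with
\begin{equation}\label{phi}
\phi(w)=w\,
\frac{\int_0^1\lambda^{p/2-\gamma}(1-\lambda)^{\gamma-1}
(1+w\lambda)^{-N/2-1}d\lambda}
{\int_0^1\lambda^{p/2-\gamma-1}(1-\lambda)^{\gamma-1}
(1+w\lambda)^{-N/2-1}d\lambda}.
\end{equation}
Clearly $0<\phi(w)<w$. Put
\[
p_\gamma=p-2\gamma,\qquad n_\gamma=n+2\gamma,\qquad
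\alpha=\frac{p_\gamma}{n_\gamma},\qquad c=2\,\frac{p-2}{n+2},
\]
and note that $c<2\alpha$. We use the following facts, which are Corollary
3.1 and Theorems 2.1 and 3.2 in the arXiv version of that paper,
specialized to \eqref{phi}.

\begin{thm}[Maruyama and Strawderman (2009)]\label{MS}
The function $\phi$ is not monotone and tends to $\alpha$ as $w\to\infty$.
The estimator $\delta_\gamma$ is minimax under every $f\in\mathcal F_2$ if
\begin{equation}\label{sure}
D(w)=(n+2)\phi(c-\phi)+4w\phi'(1+\phi)\ge0\quad\text{for all }w>0,
\end{equation}
and \eqref{sure} holds when
\begin{equation}\label{old}
1-\gamma\le\frac{(n+2)(c-\alpha)}{4(p-\gamma)(1+\alpha)} .
\end{equation}
\end{thm}

Condition \eqref{old} holds for $\gamma$ near $1$, since then $\alpha$ is
near $c/2$. However it forces $\gamma>3/4$ in every dimension. To reach
small $\gamma$ we replace separate bounds on $\phi$ and $\phi'$ by an
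equation linking them.

\begin{lemma}\label{riccati}
Let $F_\gamma(w)=F(N/2,p_\gamma/2;p/2;-w)$, where $F$ is the
hypergeometric function. Then
\begin{gather}
\frac{N\phi}{1+\phi}=-\frac{2wF_\gamma'}{F_\gamma},\label{logder}\\
2w(1+w)\phi'=n_\gamma(w-\phi)(\alpha-\phi)+2(1-\gamma)\phi(1+\phi).
\label{ric}
\end{gather}
\end{lemma}
\begin{proof}
By Euler's integral, $F_\gamma$ is proportional to
\[
\int_0^1\lambda^{p_\gamma/2-1}(1-\lambda)^{\gamma-1}
(1+w\lambda)^{-N/2}d\lambda,
\]
which gives \eqref{logder}. Call the common value in \eqref{logder} $y$.
With $\vartheta=w\,d/dw$, the hypergeometric equation reads
\[
\vartheta(\vartheta+p/2-1)F_\gamma
=-w(\vartheta+N/2)(\vartheta+p_\gamma/2)F_\gamma .
\]
Since $\vartheta^2F_\gamma/F_\gamma=y^2/4-wy'/2$, it becomes
\[
2w(1+w)y'=y(y-p+2)+w(N-y)(p_\gamma-y).
\]
Substituting $y=N\phi/(1+\phi)$ gives
\[
2w(1+w)\phi'=\phi\{(n+2)\phi-(p-2)\}+w(p_\gamma-n_\gamma\phi),
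\]
which rearranges to \eqref{ric}.
\end{proof}

The next lemma reduces \eqref{sure} to a bound on $\phi$ at one point.

\begin{lemma}\label{onepoint}
Suppose $p_\gamma n_\gamma\ge96N$. Then $c\ge7\alpha/4$, and \eqref{sure}
holds if $\phi(w_0)\le17\alpha/16$ for some $w_0\in[3\alpha/2,c]$.
\end{lemma}
\begin{proof}
Both $p_\gamma$ and $n_\gamma$ exceed $96$, so
$c/(2\alpha)\ge(1-2/96)^2>7/8$. By \eqref{ric},
\begin{equation}\label{Dlow}
D(w)\ge(n+2)\phi(c-\phi)
-2n_\gamma(\phi-\alpha)(w-\phi)\frac{1+\phi}{1+w}.
\end{equation}
This is nonnegative where $\phi\le\alpha$, so we need only consider points
where $\phi>\alpha$. If $w\le c$, then $\phi<w<2\alpha$ and hence
$2(\phi-\alpha)\le\phi$. Thus \eqref{Dlow} gives
$D(w)\ge(n+2)\phi(c-w)\ge0$.

For $w\ge w_0$ we compare $\phi$ with
\[
\bar\phi(w)=\alpha+\frac{\alpha^2(1+w)}{8w(1+\alpha)} .
\]
We have $\bar\phi\le9\alpha/8\le3w/4$, and
$\bar\phi(w_0)\ge17\alpha/16\ge\phi(w_0)$. Also
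$2w(1+w)\bar\phi'=-2(\bar\phi-\alpha)$ and
\[
n_\gamma(w-\bar\phi)(\bar\phi-\alpha)\ge\frac{n_\gamma\alpha^2}{32}
\ge3\alpha(1+\alpha)>2\bar\phi(1+\bar\phi)+2(\bar\phi-\alpha),
\]
where the middle inequality is the assumption $p_\gamma n_\gamma\ge96N$.
By \eqref{ric}, $\phi'<\bar\phi'$ wherever $\phi=\bar\phi$. Therefore
$\phi\le\bar\phi$ on $[w_0,\infty)$. At points where
$\alpha<\phi\le\bar\phi$, \eqref{Dlow} yields
\[
D(w)\ge n_\gamma\alpha^2\left(\frac74-\frac98-\frac9{32}\right)>0 .
\]
Since $w_0\le c$, every $w>0$ has been covered.
\end{proof}

The constant $I$ enters, here and in Section 3, through the function
\[
\psi(w;k_1,k_2)=\frac{w^{k_1/2}(1+w)^{-(k_1+k_2)/2}}{B(k_1/2,k_2/2)} .
\]
Note that $\psi/w$ is the density of a ratio
$\chi^2_{k_1}/\chi^2_{k_2}$ of independent variables. We write $\asymp$
when the ratio of the two sides is bounded above and below by positive
constants. In this section and the next, $C$ denotes an absolute constant
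which may change from line to line.

\begin{lemma}\label{stirling}
Let $\mathcal I(u)=\frac N2\log\{1+(u-1)p/N\}-\frac p2\log u$, so that
$\mathcal I(2)=I$.
\begin{enumerate}[(i)]
\item $0\le\mathcal I'(u)\le M/2$ for $u\ge1$, and
$\mathcal I(u)\ge M(u-1)^2/32$ for $1\le u\le2$. In particular
$M/32\le I\le M/2$.
\item If $p-2\le k_1\le p$, $n\le k_2\le n+4$ and $1\le u\le u_0$, then
\[
\psi(up/n;k_1,k_2)\asymp\sqrt M\,e^{-\mathcal I(u)},
\]
with constants depending only on $u_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $\mathcal I'(u)=pn(u-1)/\{2u(n+up)\}$,
$\mathcal I(1)=0$ and $M/2\le pn/N\le M$.

For (ii), we have $\psi(up/n;p,n)=\psi(p/n;p,n)e^{-\mathcal I(u)}$, and
Stirling's formula gives $\psi(p/n;p,n)\asymp(pn/N)^{1/2}$. Now replace
$(p,n)$ by $(k_1,k_2)=(p+2d_1,n+2d_2)$. Since
$\Gamma(y+d)\asymp y^d\Gamma(y)$ for $|d|\le2$ and $y,y+d\ge1/2$, this
multiplies $\psi$ by a factor of order
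\[
\left(\frac Np\frac w{1+w}\right)^{d_1}
\left(\frac Nn\frac1{1+w}\right)^{d_2}.
\]
At $w=up/n$ both bases lie in $[1/u_0,u_0]$.
\end{proof}

We can now prove the result of this section.

\begin{thm}\label{minimax}
There is an absolute constant $C_1$ such that $\delta_\gamma$ is minimax
under every $f\in\mathcal F_2$ whenever
\[
C_1\sqrt M\,e^{-I}\le\gamma<1 .
\]
\end{thm}
\begin{proof}
We may assume that $M$ exceeds any given absolute constant, because for
bounded $M$ a large $C_1$ makes the hypothesis void. In particular
$p_\gamma n_\gamma/N\ge(M-2)/2\ge96$. By Lemma \ref{onepoint} it is enough
to show that $\phi>17\alpha/16$ cannot hold throughout $[3\alpha/2,c]$.
Suppose that it does.

Write $\psi(w)=\psi(w;p_\gamma,n_\gamma)$ and
\begin{equation}\label{G}
G(w)=\int_0^1(1-\lambda)^{\gamma-1}\psi(\lambda w)\frac{d\lambda}\lambda .
\end{equation}
This is proportional to $w^{p_\gamma/2}F_\gamma(w)$. Hence, by
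\eqref{logder}, on $[3\alpha/2,c]$ we have
\[
\frac{wG'}G=-\frac{n_\gamma(\phi-\alpha)}{2(1+\phi)}
\le-\frac{p_\gamma n_\gamma}{34N}\le-\frac M{100}.
\]
By Markov's inequality,
\[
G(c)\ge\int_0^c\psi(w)\frac{dw}w\ge1-\frac{p_\gamma}{(n_\gamma-2)c}
\ge\frac13 .
\]
For large $M$ the point $w_1=(1-400/M)c$ lies in $[3\alpha/2,c]$, and so
$G(w_1)\ge e^4/3>18$.

For an upper bound on $G(w_1)$, split \eqref{G} into three parts and write
$\lambda w_1=up/n$. The part $\lambda\le9/10$ contributes at most $10$.
For $9/10\le\lambda\le1-1/M$ we have $3/2\le u\le2$, so by Lemma
\ref{stirling} this part contributes at most $CM^{3/2}e^{-M/128}\le1$. For
$\lambda\ge1-1/M$ we have $2-C/M\le u\le2$, so this part contributes at
most $C\gamma^{-1}\sqrt Me^{-I}\le C/C_1$. Thus $G(w_1)\le12$ when $C_1$
is large, a contradiction.
\end{proof}

\noindent Note: For known variance, minimaxity under priors of this kind
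was studied by Maruyama (1998) and Maruyama and Matsuda (2023). For the
prior $\|\theta\|^{2\gamma-p}$, Corollary 3.1 of the latter requires
$\gamma>2/3$. We have not tried to make $C_1$ small, and Theorem
\ref{minimax} improves on \eqref{old} only for large $M$.

\section{Inadmissibility of normal theory minimax estimators in the
Student $t$ case}
In this section the estimator is arbitrary. The errors have the
multivariate $t$ distribution with $\nu=2+2\gamma$ degrees of freedom,
where $0<\gamma<1$. After a change of scale, which does not affect
admissibility,
\[
f(t)\propto(1+t)^{-l-1},\qquad l=N/2+\gamma .
\]
We regard $\omega=(\theta,\sigma)$ as a point of the Euclidean half space
$\Omega=\mathbb R^p\times[0,\infty)$, and put
\[
\tau=\|x-\theta\|^2+\|z\|^2+\sigma^2 .
\]
The risk of $\delta$ is a constant multiple of
$\sigma^{2\gamma}\int\|\delta-\theta\|^2\tau^{-l-1}dx\,dz$. We absorb the
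factor $\sigma^{2\gamma}$ into the prior, and for a measure $\Pi$ on
$\Omega$ define
\[
m_\Pi=\int\tau^{-l-1}\,\Pi(d\omega),\qquad
\delta_\Pi=\frac1{m_\Pi}\int\theta\,\tau^{-l-1}\,\Pi(d\omega).
\]

From an estimator which is admissible here and minimax under normality, we
shall construct a minimax estimator $\delta_\Pi$ for which the mass of
$\Pi$ grows very slowly. We then show that such an estimator shrinks too
much to be minimax. The first lemma is a case of the necessary condition
for admissibility of Stein (1955) and Farrell (1968). We include the short
proof.

\begin{lemma}\label{stein}
Suppose $\delta$ has finite risk and is admissible under $t_\nu$ errors.
For every $\kappa>0$ there is a finitely supported measure $\Pi$ on
$\{\sigma>0\}$, with mass at least $1$ at $\omega_0=(0,1)$, such that
\[
\int\|\delta-\delta_\Pi\|^2m_\Pi\,dx\,dz\le\kappa .
\]
\end{lemma}
\begin{proof}
Any two of the weights $\tau^{-l-1}$ with $\sigma>0$ have a bounded ratio.
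So the estimators of finite risk form a single Hilbert space, on which
each
\[
D_\omega(\tilde\delta)=\int
\{\|\tilde\delta-\theta\|^2-\|\delta-\theta\|^2\}\tau^{-l-1}dx\,dz
\]
is convex and continuous. The set $\{D_{\omega_0}\le-\kappa\}$ is weakly
compact, and the sets $\{D_\omega\le d\}$, for $\sigma>0$ and $d>0$, are
weakly closed. By admissibility all these sets have no common point. Hence
there are $\omega_1,\dots,\omega_k$ and $d>0$ such that
$D_{\omega_0}>-\kappa$ whenever $D_{\omega_j}\le d$ for $j=1,\dots,k$.

These $k$ constraints hold strictly at $\delta$. The Lagrange multiplier
theorem for convex programs (Luenberger (1969), Section 8.3) therefore
gives $\pi_j\ge0$ such that
\[
D_{\omega_0}(\tilde\delta)
+\sum_{j=1}^k\pi_j\{D_{\omega_j}(\tilde\delta)-d\}\ge-\kappa
\quad\text{for all }\tilde\delta .
\]
Let $\Pi$ be the sum of a unit mass at $\omega_0$ and masses $\pi_j$ at
$\omega_j$. Taking for $\tilde\delta$ the bounded estimator $\delta_\Pi$,
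we obtain
\[
\int\|\delta-\delta_\Pi\|^2m_\Pi\,dx\,dz
=-\int D_\omega(\delta_\Pi)\,\Pi(d\omega)\le\kappa . \qedhere
\]
\end{proof}

Next we rescale these priors about their densest balls. The device is
borrowed from the construction of tangent measures in geometric measure
theory (Mattila (1995)).

\begin{lemma}\label{blowup}
Suppose some estimator is minimax under normal errors and admissible under
$t_\nu$ errors. Then there is a nonzero measure $\Pi$ on $\Omega$ with
\begin{equation}\label{growth}
\Pi\{\|\omega\|\le d\}\le d^{2\gamma}\quad\text{for all }d>0,
\end{equation}
such that $\delta_\Pi$ is minimax under normal errors.
\end{lemma}
\begin{proof}
Call the estimator $\delta$. Its risk under $t_\nu$ is finite, because
$t_\nu$ is a scale mixture of normals with finite variance. Let $\Pi_i$ be
given by Lemma \ref{stein} with $\kappa=1/i$, and put
\[
K_i=\max_{\mu\in\mathbb R^p,\ d>0}
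d^{-2\gamma}\,\Pi_i\{\|\omega-(\mu,0)\|\le d\}.
\]
The maximum is attained, say at $(\mu_i,d_i)$, since each of the finitely
many nonempty sets of atoms lies in a smallest such ball, and that ball
has positive radius. The atom at $\omega_0$ shows that $K_i\ge1$.

Let $\tilde\Pi_i$ be the image of $\Pi_i/(K_id_i^{2\gamma})$ under
$\omega\mapsto\{\omega-(\mu_i,0)\}/d_i$. It satisfies \eqref{growth}, with
equality at $d=1$. The estimator
\[
\delta_i(x,z)=\{\delta(\mu_i+d_ix,\,d_iz)-\mu_i\}/d_i
\]
is minimax under normal errors, by invariance of the problem. Since
$2l=N+2\gamma$, the powers of $d_i$ cancel in the change of variables
\begin{equation}\label{close}
\int\|\delta_i-\delta_{\tilde\Pi_i}\|^2m_{\tilde\Pi_i}\,dx\,dz
=\frac1{K_i}\int\|\delta-\delta_{\Pi_i}\|^2m_{\Pi_i}\,dx\,dz\le\frac1i .
\end{equation}

Along a subsequence, $\tilde\Pi_i$ converges vaguely on $\Omega$ to a
measure $\Pi$ satisfying \eqref{growth}. It is nonzero because the closed
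unit ball of $\Omega$ is compact. For $z\ne0$ the functions $\tau^{-l-1}$
and $\theta\tau^{-l-1}$ are continuous on $\Omega$ and are
$O(\|\omega\|^{-2l-1})$ at infinity. The uniform bound \eqref{growth} then
gives $m_{\tilde\Pi_i}\to m_\Pi>0$ and
$\delta_{\tilde\Pi_i}\to\delta_\Pi$ for $z\ne0$. By \eqref{close},
$\delta_i\to\delta_\Pi$ almost everywhere along a further subsequence.
Fatou's lemma shows that the normal risk of $\delta_\Pi$ is at most $p$.
\end{proof}

To study $\delta_\Pi$ we use the coordinates
\[
r=\|x\|^2+\|z\|^2,\qquad t=\log r,\qquad y=x/\sqrt r,\qquad
v=\|y\|^2=\frac w{1+w}.
\]
Put $Q=\tau/r=1-2e^{-t/2}y'\theta+e^{-t}\|\omega\|^2$ and
\[
h(t,y)=\int Q^{-l}\,\Pi(d\omega),\qquad
J(t,y)=\frac lh\int e^{-t}\|\omega\|^2Q^{-l-1}\,\Pi(d\omega).
\]
Let $J_L(v)$ be the mean of $J$ over $0\le t\le L$ and over the sphere
$\|y\|^2=v$. Finally define
\begin{equation}\label{Psi}
\Psi(v)=1+\frac{l\int_0^vu^{p/2-1}(1-u)^{n_\gamma/2}du}
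{v^{p/2-1}(1-v)^{n_\gamma/2+1}} .
\end{equation}
The substitution $u=v\lambda$ shows that $\Psi$ is increasing. The next
lemma says that $J$ controls the size of $\delta_\Pi$, and that on average
$J$ is at most $\gamma\Psi$.

\begin{lemma}\label{average}
Let $\Pi\ne0$ satisfy \eqref{growth}, and let $0<v_1<1$.
\begin{enumerate}[(i)]
\item If $J\le l/4$, then $\|\delta_\Pi\|^2\le4rJ/l$.
\item $J$ is bounded on $\{v\le v_1\}$, and
$\limsup_{L\to\infty}J_L(v)\le\gamma\Psi(v_1)$ for $0<v\le v_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{Qbound}
(1-\|y\|)(1+e^{-t}\|\omega\|^2)\le Q\le2(1+e^{-t}\|\omega\|^2),
\end{equation}
and by \eqref{growth},
\begin{equation}\label{hgrowth}
\int(1+e^{-t}\|\omega\|^2)^{-l}\,\Pi(d\omega)
\le e^{\gamma t}\int_0^\infty l\,u^\gamma(1+u)^{-l-1}du<\infty .
\end{equation}
So $h$ is finite. Let $E^*$ denote expectation under
$Q^{-l}\Pi(d\omega)/h$. Then $\delta_\Pi=E^*[\theta/Q]/E^*[1/Q]$, and
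Jensen's inequality gives $\|\delta_\Pi\|^2\le r(J/l)/E^*[1/Q]$. The upper
bound in \eqref{Qbound} gives $E^*[1/Q]+J/l\ge1/2$. This proves (i).

In proving (ii), the $O$ terms are uniform in $t$, $L$ and $v\le v_1$. The
derivatives of $Q$ in $(t,y)$ are $O(Q)$ by \eqref{Qbound}. Hence we may
differentiate under the integral sign, and $g=\log h$ has bounded first
derivatives on $\{v\le v_1\}$. By \eqref{Qbound} and \eqref{hgrowth},
\begin{equation}\label{ggrowth}
g(L,y)-g(0,y)\le\gamma L+O(1).
\end{equation}

Let $\vartheta=\frac12y'\nabla_y$. Direct differentiation gives
\[
(\vartheta+\partial_t)Q=-e^{-t}\|\omega\|^2,\qquad
(\vartheta-\partial_t+l)Q^{-l}=lQ^{-l-1}.
\]
The first identity shows that $J=(\vartheta+\partial_t)g$, so $J$ is
bounded. The two together give
\begin{align*}
(\vartheta+\partial_t)(\vartheta-\partial_t+l)Q^{-l}
&=l(l+1)e^{-t}\|\omega\|^2Q^{-l-2}\\
&\ge l(l+1)e^{-t}\|\theta\|^2Q^{-l-2}=\tfrac14\Delta_yQ^{-l}.
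\end{align*}
Integrating against $\Pi$ and dividing by $h$, we get
\[
\tfrac14\Delta_yg-(\vartheta^2+l\vartheta)g
\le l\,\partial_tg-\partial_t^2g
+\{(\vartheta g)^2-\tfrac14\|\nabla_yg\|^2-(\partial_tg)^2\}.
\]
The term in braces is nonpositive, because $\|y\|<1$.

Let $g_L(v)$ be the mean of $g$ over $0\le t\le L$ and $\|y\|^2=v$. On
functions of $v$ we have
$\frac14\Delta_y=v\partial_v^2+\frac p2\partial_v$ and
$\vartheta=v\partial_v$. Averaging the last inequality, and using
\eqref{ggrowth} and the boundedness of $\partial_tg$, we obtain
\[
v(1-v)g_L''+\{p/2-(l+1)v\}g_L'\le l\gamma+O(1/L),
\]
that is,
\[
\{v^{p/2}(1-v)^{n_\gamma/2+1}g_L'\}'
\le\{l\gamma+O(1/L)\}\,v^{p/2-1}(1-v)^{n_\gamma/2}.
\]
Since $vg_L'$ is bounded, integration from $0$ produces no boundary term,
and so $\limsup_Lvg_L'(v)\le\gamma\{\Psi(v)-1\}$. Finally
$J_L\le vg_L'+\gamma+O(1/L)$ by \eqref{ggrowth}. This proves (ii).
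\end{proof}

We now come to the inadmissibility theorem.

\begin{thm}\label{impossible}
There is an absolute constant $C_2>0$ such that, if
\[
0<\nu-2\le\exp\{-I-C_2\sqrt{M\log(2M)}\},
\]
then every estimator which is minimax under normal errors is inadmissible
under $t_\nu$ errors.
\end{thm}
\begin{proof}
Let $0<\gamma<1$, and suppose that some estimator is minimax under normal
errors and admissible under $t_{2+2\gamma}$ errors. We shall bound
$\gamma$ from below. Take $\Pi$ from Lemma \ref{blowup}.

Put $\zeta=p(1+M^{-1/2})\le2p$ and fix $\theta_0$ with
$\|\theta_0\|^2=\zeta$. Let $X_0\sim N_p(\theta_0,I_p)$ and
$Z_0\sim N_n(0,I_n)$ be independent, and write
$R_0=\|X_0\|^2+\|Z_0\|^2$. There is an absolute constant $K$ such that,
with
\[
u_1=2+K\sqrt{\log(2M)/M},\qquad w_1=u_1p/n,
\]
the event $\mathcal E=\{\|X_0\|^2/\|Z_0\|^2\le w_1\}$ satisfies
\begin{equation}\label{prob}
P(\mathcal E)\ge1-\frac1{4M}.
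\end{equation}
Indeed, put $k=\log(12M)$. By the normal tail bound and the chi-square
bounds of Laurent and Massart (2000), with probability at least
$1-3e^{-k}$,
\[
\|X_0\|^2\le\zeta+2\sqrt{2\zeta k}+p+2\sqrt{pk}+2k,\qquad
\|Z_0\|^2\ge n-2\sqrt{nk}.
\]
This gives \eqref{prob} for large $M$. For bounded $M$ it suffices to
enlarge $K$, since the variables $n\|X_0\|^2/(p\|Z_0\|^2)$ are tight
uniformly in $p$ and $n$.

Let $\log\sigma^2$ be uniform on $[0,L]$ and let $\Gamma$ be a uniformly
distributed orthogonal matrix, independent of each other and of
$(X_0,Z_0)$. Put $\theta=\sigma\Gamma\theta_0$ and
$(X,Z)=\sigma(\Gamma X_0,Z_0)$. Given $(\sigma,\Gamma)$ the errors are
normal, so the expected loss of $\delta_\Pi$ is at most $p$. With
$U=\min(\|\delta_\Pi\|/\sigma,\sqrt\zeta)$, the loss is at least
$(\sqrt\zeta-U)^2$. Hence
\begin{equation}\label{risklow}
p\ge\zeta P(\mathcal E)-2\{\zeta\,E[U^21_{\mathcal E}]\}^{1/2}.
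\end{equation}

By Lemma \ref{average} (i), treating $J\le l/4$ and $J>l/4$ separately,
\[
U^2\le4(R_0+\zeta)J/l .
\]
Given $(X_0,Z_0)$, the coordinate $t$ is uniform on
$[\log R_0,\log R_0+L]$, and $y$ is independently uniform on its sphere.
On $\mathcal E$ we have $v\le v_1=w_1/(1+w_1)$. There $J$ is bounded, so
the shift by $\log R_0$ has no effect on its mean as $L\to\infty$. Lemma
\ref{average} (ii) and the reverse Fatou lemma give
\[
\limsup_{L\to\infty}E[U^21_{\mathcal E}]
\le\frac{4(N+2\zeta)}l\,\gamma\Psi(v_1)\le40\gamma\Psi(v_1).
\]
By \eqref{prob}, $\zeta P(\mathcal E)-p\ge pM^{-1/2}/2$. Thus
\eqref{risklow} implies
\[
\gamma\Psi(v_1)\ge\frac p{1280M}.
\]

On the other hand, $u_1$ is bounded by an absolute constant and
$lv_1\le Cp$. Extending the integral in \eqref{Psi} to $(0,1)$ and using
Lemma \ref{stirling}, we find
\[
\Psi(v_1)\le1+\frac{lv_1}{\psi(w_1;p,n_\gamma+2)}
\le Cp\,e^{\mathcal I(u_1)}
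\le Cp\exp\left\{I+\frac K2\sqrt{M\log(2M)}\right\}.
\]
Therefore $2\gamma>\exp\{-I-C_2\sqrt{M\log(2M)}\}$ for a suitable absolute
constant $C_2$. This completes the proof.
\end{proof}

\noindent Note: An estimator which is minimax under normality is also
minimax under $t_\nu$, by mixing over the scale. Theorem \ref{impossible}
says that for $\nu$ near two this route never leads to an admissible
estimator. Neither does any sufficient condition for minimaxity which,
like \eqref{sure}, is free of $f$. The theorem also covers non-equivariant
rules, such as the proper Bayes minimax estimators of Strawderman (1973).

\section{Admissible minimax estimators for spherically symmetric
distributions}
In this section we determine the order of $q_*-2$. It remains to check
that $\delta_\gamma$ is admissible under the moment condition that makes
it generalized Bayes. We use the method of Blyth (1951), as developed by
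Brown and Hwang (1982), with a doubly indexed sequence of priors as in
Maruyama and Strawderman (2023).

\begin{lemma}\label{admissible}
If $0<\gamma<1$ and $f\in\mathcal F_{2+2\gamma}$, then $\delta_\gamma$ is
admissible under $f$.
\end{lemma}
\begin{proof}
In this proof constants may depend on $p$, $n$ and $\gamma$. We keep
$l=N/2+\gamma$, and write $s=\|z\|^2>0$, $r=\|x\|^2+s$,
$\rho=\|\theta\|^2$ and now $\tau=\|x-\theta\|^2+s$. Define
\[
\Lambda[H]=\int H\,\tau^{-l-1}\|\theta\|^{2\gamma-p}d\theta .
\]
For bounded positive $H=H(\rho,\tau)$, the vector
$\delta_H=\Lambda[H\theta]/\Lambda[H]$ is parallel to $x$, and we write it
as $(1-\phi_H/w)x$. The choice $H=1$ gives $\delta_\gamma$. Put
\begin{equation}\label{regret}
\mathcal R(H)=\int\|\delta_H-\delta_\gamma\|^2\Lambda[H]\,dx\,dz
=\int\frac{s^2(\phi_H-\phi)^2}{\|x\|^2}\Lambda[H]\,dx\,dz .
\end{equation}

For $0<\kappa\le\gamma/4$ and $L\ge1$, let
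$H_\kappa=e^{-\kappa|\log\rho|}$ and consider the prior
\begin{equation}\label{proper}
\|\theta\|^{2\gamma-p}\eta^{\gamma-1}
\frac{H_\kappa}{1+\eta\rho/L}\,d\theta\,d\eta .
\end{equation}
It has finite mass because $0<\gamma<1$. The moment condition says that
$u^lf(u)$ is proportional to a probability density on $(0,\infty)$. Let
$U$ have this density, and put
\[
H_{\kappa,L}=H_\kappa\,E\left[\{1+U\rho/(L\tau)\}^{-1}\right].
\]
On integrating out $\eta$, the Bayes risk of $\delta$ under \eqref{proper}
is a constant multiple of
$\int\Lambda[H_{\kappa,L}\|\delta-\theta\|^2]\,dx\,dz$. It is finite for
$\delta_\gamma$, since $\|\delta_\gamma-X\|^2\le S\sup\phi$.

Suppose that the risk of $\delta$ nowhere exceeds that of $\delta_\gamma$.
In the $L^2$ norm with weight $\Lambda[H_{\kappa,L}]$, $\delta$ is then at
least as close to the Bayes rule $\delta_{H_{\kappa,L}}$ as
$\delta_\gamma$ is. Since $H_{\kappa,L}\ge H_{\gamma/4,1}>0$, the triangle
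inequality gives
\[
\int\|\delta-\delta_\gamma\|^2\Lambda[H_{\gamma/4,1}]\,dx\,dz
\le4\mathcal R(H_{\kappa,L}).
\]
Hence $\delta=\delta_\gamma$ almost everywhere, and the lemma follows,
provided that
\begin{equation}\label{twolimits}
\lim_{L\to\infty}\mathcal R(H_{\kappa,L})=\mathcal R(H_\kappa),\qquad
\lim_{\kappa\to0}\mathcal R(H_\kappa)=0 .
\end{equation}

Both limits rest on one identity. Let $H$ be $1$, $H_\kappa$ or
$H_{\kappa,L}$, and put
$T(\rho,\tau)=\int_\tau^\infty u^{-l-1}H(\rho,u)\,du$. Apply the
divergence theorem to the field $\theta\|\theta\|^{2\gamma-p}T$. Its flux
through a sphere about the origin is $O(\rho^\gamma\max\tau^{-l})$, which
vanishes both as $\rho\to0$ and as $\rho\to\infty$. Thus
\[
\Lambda[H\theta'(\theta-x)]
=\int(\gamma T+\rho\,\partial_\rho T)\|\theta\|^{2\gamma-p}d\theta .
\]
Since $x'(x-\delta_H)=s\phi_H$ and
$x'(x-\theta)+s=\tau-\theta'(\theta-x)$, we conclude that
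\begin{equation}\label{identity}
s(1+\phi_H)\Lambda[H]=\Lambda[H\tau]
-\int(\gamma T+\rho\,\partial_\rho T)\|\theta\|^{2\gamma-p}d\theta .
\end{equation}

For the first limit take $H=H_{\kappa,L}$. Then $H/\tau$ is decreasing in
$\tau$, so $T\le H\tau^{-l}/(l-1)$. Also $|\rho\,\partial_\rho T|\le2T$.
By \eqref{identity}, $s|1+\phi_H|\Lambda[H]\le C\Lambda[H\tau]$. The
Cauchy--Schwarz inequality, with $s\le\tau$ and the boundedness of $\phi$,
now bounds the integrand in \eqref{regret} by
$C\|x\|^{-2}\Lambda[H_\kappa\tau^2]$.

To integrate this bound, write $(x-\theta,z)=\sqrt\tau(\xi_1,\xi_2)$ with
$(\xi_1,\xi_2)$ on the unit sphere of $\mathbb R^N$, and then put
$\theta=\sqrt\tau\mu$. The integral over $\tau$ is
$\int H_\kappa\,d\tau/\tau=2/\kappa$. What remains is a constant multiple
of
\[
E\int\|\mu+\xi_1\|^{-2}\|\mu\|^{2\gamma-p}d\mu
=C\,E\|\xi_1\|^{2\gamma-2},
\]
where $(\xi_1,\xi_2)$ is uniform on the sphere. This is finite because
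$p\ge3$ and $0<\gamma<1$. As $H_{\kappa,L}\uparrow H_\kappa$, dominated
convergence gives the first limit in \eqref{twolimits}.

For the second limit we need, for fixed $0<j<p/2<k$,
\begin{equation}\label{riesz}
\int\|\theta\|^{2j-p}\tau^{-k}d\theta\asymp s^{p/2-k}r^{j-p/2}.
\end{equation}
The lower bound comes from the ball $\|\theta-x\|^2\le s$. For the upper
bound, use $\tau\ge r/4$ on $\{\rho\le r/4\}$, and
$\|\theta\|^{2j-p}\le Cr^{j-p/2}$ on the complement.

Take $H=H_\kappa$, so that $T=H\tau^{-l}/l$. Then \eqref{identity} gives
\[
s(1+\phi_H)=\left\{\frac N{2l}+O(\kappa)\right\}
\frac{\Lambda[H\tau]}{\Lambda[H]},\qquad
s(1+\phi)=\frac N{2l}\,\frac{\Lambda[\tau]}{\Lambda[1]} .
\]
With $\bar H=e^{-\kappa|\log r|}$ we have
\[
|H/\bar H-1|\le C\kappa\{(\rho/r)^{\gamma/2}+(r/\rho)^{\gamma/2}\}.
\]
By \eqref{riesz}, uniformly in $(x,z)$,
\[
\Lambda[H\tau^i]=\bar H\Lambda[\tau^i]\{1+O(\kappa)\},\qquad
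\Lambda[\tau^i]\asymp s^{i-N/2-1}(1+w)^{\gamma-p/2}\qquad(i=0,1).
\]
Therefore $\phi_H-\phi=O(\kappa)$ uniformly as $\kappa\to0$, and
\[
\mathcal R(H_\kappa)\le C\kappa^2\int_0^\infty\!\!\int_0^\infty
e^{-\kappa|\log\{s(1+w)\}|}\,w^{p/2-2}(1+w)^{\gamma-p/2}\,\frac{ds}s\,dw
=O(\kappa).
\]
This proves \eqref{twolimits}.
\end{proof}

Our main result follows by combining the three sections. Recall $M$ and $I$
from \eqref{rate}.

\begin{thm}\label{main}
Let $p\ge3$ and $n\ge1$.
\begin{enumerate}[(i)]
\item $2<q_*(p,n)<4$. In particular, no estimator is minimax and
admissible under all spherically symmetric errors with finite variance.
\item With the absolute constants of Theorems \ref{minimax} and
\ref{impossible},
\[
\exp\{-I-C_2\sqrt{M\log(2M)}\}\le q_*(p,n)-2\le2C_1\sqrt M\,e^{-I}.
\]
Hence $\log\{q_*(p,n)-2\}\sim-I$ as $\min(p,n)\to\infty$, with no
restriction on $p/n$.
\item Whenever $\gamma=C_1\sqrt Me^{-I}<1$, the non-monotone estimator
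$\delta_\gamma$ is minimax and admissible under every
$f\in\mathcal F_{2+2\gamma}$, and so attains this rate.
\end{enumerate}
\end{thm}
\begin{proof}
The class $\mathcal F_q$ contains the normal distribution, and it contains
$t_\nu$ for every $\nu>q$. So Theorem \ref{impossible} gives the lower
bound in (ii), and with it $q_*>2$.

For $\gamma<1$ close enough to $1$, condition \eqref{old} holds. Theorem
\ref{MS} and Lemma \ref{admissible} then give $q_*\le2+2\gamma<4$. This
proves (i).

Part (iii) follows from Theorem \ref{minimax} and Lemma \ref{admissible}.
It gives the upper bound in (ii) when $C_1\sqrt Me^{-I}<1$, and otherwise
that bound follows from (i). The asymptotic statement holds because
$I\ge M/32$.
\end{proof}

\noindent Note: When $n=p$ we have $e^{-I}=(8/9)^{p/2}$, so that
$\{q_*(p,p)-2\}^{2/p}\to8/9$. Since $I\le M/2$, part (ii) also shows that
$q_*$ stays bounded away from $2$ if either $p$ or $n$ stays bounded. We
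have not determined the exact value of $q_*$ for a given pair $(p,n)$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Blyth, C. R. (1951). On minimax statistical decision procedures and their
admissibility. \emph{Ann. Math. Statist.} \textbf{22}, 22--42.

Brown, L. D. and Hwang, J. T. (1982). A unified admissibility proof. In
\emph{Statistical Decision Theory and Related Topics III}, Vol. 1,
205--230. Academic Press.

Cellier, D., Fourdrinier, D. and Robert, C. (1989). Robust shrinkage
estimators of the location parameter for elliptically symmetric
distributions. \emph{J. Multivariate Anal.} \textbf{29}, 39--52.

Farrell, R. H. (1968). On a necessary and sufficient condition for
admissibility of estimators when strictly convex loss is used.
\emph{Ann. Math. Statist.} \textbf{39}, 23--28.

Fourdrinier, D. and Strawderman, W. E. (2010). Robust generalized Bayes
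minimax estimators of location vectors for spherically symmetric
distributions with unknown scale. \emph{IMS Collections} \textbf{6},
249--262.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic
functional by model selection. \emph{Ann. Statist.} \textbf{28},
1302--1338.

Luenberger, D. G. (1969). \emph{Optimization by Vector Space Methods}.
Wiley.

Maruyama, Y. (1998). A unified and broadened class of admissible minimax
estimators of a multivariate normal mean. \emph{J. Multivariate Anal.}
\textbf{64}, 196--205.

Maruyama, Y. (2003). A robust generalized Bayes estimator improving on the
James--Stein estimator for spherically symmetric distributions.
\emph{Statist. Decisions} \textbf{21}, 69--77.

Maruyama, Y. and Matsuda, T. (2023). Minimaxity under half-Cauchy type
priors. arXiv:2308.09339.

Maruyama, Y. and Strawderman, W. E. (2005). A new class of generalized
Bayes minimax ridge regression estimators. \emph{Ann. Statist.}
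\textbf{33}, 1753--1770.

Maruyama, Y. and Strawderman, W. E. (2009). An extended class of minimax
generalized Bayes estimators of regression coefficients.
\emph{J. Multivariate Anal.} \textbf{100}, 2155--2166. arXiv:0803.1276.

Maruyama, Y. and Strawderman, W. E. (2020). Admissible Bayes equivariant
estimation of location vectors for spherically symmetric distributions
with unknown scale. \emph{Ann. Statist.} \textbf{48}, 1052--1071.

Maruyama, Y. and Strawderman, W. E. (2021). Admissible estimators of a
multivariate normal mean vector when the scale is unknown.
\emph{Biometrika} \textbf{108}, 997--1003.

Maruyama, Y. and Strawderman, W. E. (2023). On admissible estimation of a
mean vector when the scale is unknown. \emph{Bernoulli} \textbf{29},
153--180.

Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean
Spaces}. Cambridge University Press.

Perng, S. K. (1970). Inadmissibility of various ``good'' statistical
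procedures which are translation invariant. \emph{Ann. Math. Statist.}
\textbf{41}, 1311--1321.

Stein, C. (1955). A necessary and sufficient condition for admissibility.
\emph{Ann. Math. Statist.} \textbf{26}, 518--522.

Stein, C. (1959). The admissibility of Pitman's estimator of a single
location parameter. \emph{Ann. Math. Statist.} \textbf{30}, 970--979.

Strawderman, W. E. (1973). Proper Bayes minimax estimators of the
multivariate normal mean vector for the case of common unknown variances.
\emph{Ann. Statist.} \textbf{1}, 1189--1194.

\endgroup
\end{document}
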